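# A Sharp Locality Law for Sparse Coding, and Optimal Nonlinear Learning from Sparse Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when sparse coding produces local codes on manifold data, a question posed by Yu and Zhang. Suppose the data lie on an $m$-dimensional manifold up to Gaussian noise of level $\sigma$ per coordinate, and $K$ atoms are learned with the ordinary $\ell_1$ penalty $\lambda$. In high ambient dimension and over a wide range of penalties, we show that the codes of every nearly optimal dictionary have mean squared radius of order

$$K^{-2/m}+(\sigma/\lambda)^2\log\big(1+\lambda K(\sigma/\lambda)^m\big),$$

capped at one. The upper and lower bounds match up to constants. We then prove that sparse coding followed by least squares learns twice differentiable functions with risk $O(n^{-4/(m+4)}+\sigma^2)$. This rate is minimax optimal and does not depend on the ambient dimension. It holds even when the noise is much longer than the signal and no method using the labeled data alone beats a constant predictor. Conversely, every representation of bounded sparsity that attains the same approximation order must contain a constant fraction of local features.

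## 1 Introduction

Suppose we wish to learn a nonlinear function in high dimension from $n$ labeled examples and many unlabeled ones. A classical method learns a dictionary from the unlabeled data by $\ell_1$ sparse coding, and then fits a linear function of the codes [2, 3]. The first stage only tries to reconstruct its input, so it is not clear why it should make nonlinear functions linear.

Yu and Zhang [1] supplied part of the explanation. They showed that a code linearizes smooth functions if it is accurate and *local*, meaning that each point is represented by nearby atoms. They enforced locality with an additional penalty. On real data they found ordinary sparse codes to be nearly local already, and they closed by asking for conditions under which this happens. Their experiments suggested two further claims that their theory does not cover: that such codes tolerate high dimensional noise, and that locality is necessary.

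We answer the question with a two-sided formula, and prove a form of each claim. Our starting point is that the $\ell_1$ penalty on unit atoms already contains a locality penalty. This penalty competes with the reward for fitting noise, and the outcome can be computed up to constants. As a result, the classical method is statistically optimal for nonlinear regression on noisy manifolds. We assume neither a true dictionary nor incoherence.

## 2 Locality of Sparse Coding

We write $\|\cdot\|$ for the Euclidean or operator norm, and $B(u,r)$ for a closed ball.

**Definition 2.1 (Sparse Coding).** A dictionary $D$ is a list of $|D|$ unit vectors $\phi_j\in\mathbb R^d$, called atoms. Write $Da=\sum_j a_j\phi_j$. For $0<\lambda\le1/2$, let

$$\ell_D(x)=\min_{a\ge0}\Big[\tfrac12\|x-Da\|^2+\lambda\sum_j a_j\Big],\qquad L(D)=\mathbb E\,\ell_D(x).$$

The sparse code $a(x)$ is any measurable choice of minimizer.

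Signed codes are discussed in Section 4. The following elementary identity exposes the locality penalty.

**Lemma 2.1 (Hidden Localization).** *Let $x=(t+\lambda)u+\xi$ with $\|u\|=1$. For $a\ge0$, put*

$$v=Da-tu,\qquad q=\sum_j a_j\|\phi_j-u\|^2,\qquad \Delta_a=\tfrac12\|v\|^2+\tfrac\lambda2q-\langle\xi,v\rangle .$$

*Then $\frac12\|x-Da\|^2+\lambda\sum_ja_j=\frac12\|\lambda u+\xi\|^2+\lambda t+\Delta_a$.*

When $\xi=0$, this has the form of the practical objective of [1, Section 4], with nonnegative coefficients. When $\xi\ne0$, the last term of $\Delta_a$ encourages the dictionary to move atoms off the manifold to fit noise.

**Definition 2.2 (Regular Manifold).** Let $m\ge1$ and $\kappa\ge1$. A compact subset $\mathcal M$ of the unit sphere, with a probability measure $\mu$, is regular if there are orthogonal projections $P_u$ of rank $m$, with $P_uu=0$, such that for all $u,u'\in\mathcal M$:

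- **(M1)** $\|P_u-P_{u'}\|\le\kappa\|u-u'\|$ and $\|(I-P_u)(u'-u)\|\le\kappa\|u'-u\|^2$.
- **(M2)** Every ball of radius $r$ in $\mathbb R^d$ has measure at most $\kappa r^m$.
- **(M3)** For $0<r\le1$ and every unit vector $e$ in the range of $P_u$, the set $H(u,e,r)=\{u'\in\mathcal M\cap B(u,r):\langle e,u'-u\rangle\ge r/\kappa\}$ has measure at least $r^m/\kappa$.

Every compact $C^2$ submanifold of the sphere without boundary, with density bounded above and below, is regular for some $\kappa$.

**Definition 2.3 (Noisy Data).** The data are $x=\rho u+\xi$, where $u\sim\mu$ and the amplitude $\rho\in[1,\kappa]$ has any joint law with $u$. The noise $\xi$ is independent of $(u,\rho)$ and satisfies $\mathbb E\exp\langle\xi,y\rangle\le\exp(\sigma^2\|y\|^2/2)$ for all $y$.

Sparse coding sees locality through directions. It gives no reason to separate sheets of a manifold that meet a common ray, which is consistent with its failure on the Swiss roll in [1]. Appending a constant coordinate removes this obstruction. If $z$ lies on any compact $C^2$ manifold without boundary, then $(z,1)=\rho u$, where $u$ determines $z$ and $\rho$ is a smooth function of $u$.

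In the rest of this section, $h=K^{-1/m}$ and

$$\max(h^2,\sigma)\le\lambda\le1/2,\qquad K\ge K_0. \tag{1}$$

**Definition 2.4 (Near Optimality and Locality).** Fix $A\ge1$. A dictionary with at most $K$ atoms is near optimal if

$$L(D)\le\inf_{|D'|\le K}L(D')+A\lambda h^2.$$

We measure the locality of its codes by

$$Q(D)=\mathbb E\sum_ja_j(x)\|\phi_j-u\|^2 .$$

Throughout, $K_0$, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $m,\kappa,A$. In particular, they do not depend on $d$.

**Theorem 2.1 (Locality Law).** *Assume (1), and let*

$$R^2=K^{-2/m}+\frac{\sigma^2}{\lambda^2}\log\Big(1+\lambda K\Big(\frac\sigma\lambda\Big)^m\Big).$$

*Every near optimal dictionary satisfies $\min(Q(D),1)\lesssim\min(R^2,1)$. If $\xi\sim N(0,\sigma^2I_d)$ and $d\ge4\lambda^{-1}\log K$, then every near optimal dictionary satisfies*

$$\min(Q(D),1)\asymp\min(R^2,1).$$

The first term of $R^2$ is the cost of covering the manifold, and the second comes from fitting noise. In the Gaussian case there are two immediate consequences.

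- If $K\to\infty$ with $\lambda\ge K^{-1/2}$, then **$Q(D)\to0$ if and only if $\sigma\sqrt{\log K}=o(\lambda)$.**
- Locality is not monotone in the width. The radius $R$ is smallest, up to constants, at $h\asymp(\sigma/\lambda)\lambda^{1/(m+2)}$. Much wider dictionaries are less local, even with unlimited training data.

Locality alone does not give first order approximation, because the penalty biases the reconstruction. The next theorem controls this bias.

**Definition 2.5 (Smoothness).** A function $g:\mathcal M\to[-1,1]$ is smooth if there are vectors $\nabla g(u)$ in the range of $P_u$, of norm at most one, such that

$$\|\nabla g(u)-\nabla g(u')\|\le\|u-u'\|,\qquad |g(u')-g(u)-\langle\nabla g(u),u'-u\rangle|\le\|u'-u\|^2 .$$

**Theorem 2.2 (Linearization).** *Assume (1) and $R^2\le1/32$. For every near optimal $D$ and every smooth $g$, there are weights $|w_j|\le3$ such that*

$$\mathbb E\,\big|\langle w,a(x)\rangle-(\rho-\lambda)g(u)\big|\lesssim R^2+\lambda R+\sigma .$$

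*In particular, the error is $O(K^{-2/m})$ when $\sigma/h\le\lambda\le h$.*

This is the order that [1] obtains without noise and with an explicit locality penalty. Their bound contains the full reconstruction error, which for Gaussian noise is at least of order $\sigma\sqrt d$ when $d\gg K$. Ours contains only $\sigma$.

The converse below applies to any sparse representation, however it is computed. It places no bound on the linear weights.

**Theorem 2.3 (Necessity of Locality).** *Let $K\ge K_0$. Let $\gamma\in\mathbb R^K$ be a square integrable random vector, defined jointly with $u$, with at most $k$ nonzero entries. Suppose that*

$$\inf_w\|g(u)-\langle w,\gamma\rangle\|_{L^2}\le AK^{-2/m}$$

*for every smooth $g$. Then for at least $cK$ indices $j$, there is a ball $B_j$ of radius $CK^{-1/m}$ such that*

$$\mathbb P(\gamma_j\ne0)\ge c^k/K,\qquad \mathbb P(u\in B_j\mid\gamma_j\ne0)\ge c^k .$$

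Each such ball has probability $O(1/K)$. For bounded $k$, these features therefore place a fixed share of their activity in a vanishing part of the manifold. Fourier features on a circle show that some sparsity assumption is needed.

## 3 Learning Theory

Assume now that $\rho=\rho(u)$, with $\rho/\kappa$ smooth. We observe $n$ independent pairs $(x_i,y_i)$, where $|y|\le1$ and $\mathbb E[y\mid u,\xi]=f(u)$ for a smooth $f$. In this section we set

$$h=\max\big(n^{-1/(m+4)},\sqrt\sigma\big),\qquad\lambda=h,\qquad\tau=h^{m+3},$$

and suppose $h\le1/2$. The method has two stages.

1. Without using the labeled sample, choose any dictionary $D$ that minimizes $L(D)+\tau|D|$ to within $\tau$. The second term only selects the number of atoms.
2. Fit $\hat w$ by least squares on the pairs $(a(x_i),y_i)$. Let $\hat f(x)$ be $\langle\hat w,a(x)\rangle$ clipped to $[-1,1]$.

**Theorem 3.1 (Generalization Bound).** *In every ambient dimension,*

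$$\mathbb E\big(\hat f(x)-f(u)\big)^2\lesssim n^{-4/(m+4)}+\sigma^2 .$$

Neither term can be improved, and the unlabeled stage cannot be dropped.

**Theorem 3.2 (Optimality).** *Let $\xi\sim N(0,\sigma^2I_d)$ with $0<\sigma\le1$.*

*(a) Every estimator, even one that knows the law of $(u,x)$, has worst case risk at least $c(n^{-4/(m+4)}+\sigma^2)$.*

*(b) Fix $\mathcal M,\mu,\rho,f$, and embed the manifold in $\mathbb R^d$ by an unknown, uniformly random linear isometry. If $\sigma^4d/n^2\to\infty$, then every predictor that sees only the labeled sample and the test point has average risk at least $\operatorname{Var}f(u)-o(1)$.*

## 4 Practical Learning of the Dictionary

Without noise, Theorems 2.1 and 2.2 do not require global optimization.

**Proposition 4.1.** *Assume (1) and $\sigma=0$, and let $D_0$ consist of $K$ independent normalized data points. With probability at least $1-C/A$, where $C$ depends only on $m,\kappa$, every $D$ with $|D|\le K$ and $L(D)\le L(D_0)$ is near optimal.*

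Thus both theorems apply at every step of any descent method for $L$ started from sampled data.

The population loss in Section 3 can be replaced by an empirical one, by the usual covering argument [6]. Indeed, $0\le\ell_D(x)\le\|x\|^2/2$ and $\sum_ja_j(x)\le\|x\|^2/(2\lambda)$, and the proof shows that only dictionaries with $O(h^{-m})$ atoms matter. A number of unlabeled points polynomial in $d$ and $1/h$ therefore estimates $L$ uniformly to within $\tau/2$.

Signed sparse coding is the case of dictionaries closed under negation. Our comparison dictionaries can be symmetrized at twice the size. The results therefore also hold for signed codes, with their positive and negative parts used as features.

## 5 Relationship to Other Methods

One line of work on sparse coding studies the recovery of a generating dictionary [4]. Another bounds the gap between empirical and population losses [5, 6]. These results do not bound the error of approximating a nonlinear function by a linear function of the codes. We know of no earlier minimax guarantee of this kind for $\ell_1$ dictionary learning.

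A second line concerns geometry. Wang et al. [7] model data on the sphere by faces of a convex hull of atoms and relate them to Delaunay complexes. This is close in spirit to the noiseless case of Lemma 2.1. Mueller, Murphy and Tasissa [8] connect explicit locality penalties to Delaunay simplices. With unlimited width, an optimal dictionary can give each data ray its own atom [9, 10]. For noisy data that limit fits the noise, and Theorem 2.1 quantifies this effect at finite width. Manifold tiling has also been derived for a similarity matching objective [11] and observed in sparse autoencoders [12, 13].

A third line concerns approximation and regression. Dasgupta and Tosh [14] approximate Lipschitz functions by linear functions of random thresholded or top-$k$ codes. Minimax rates on noiseless manifolds are known for local polynomials [15] and for geodesic nearest neighbors [16]. Table 1 compares the coding methods.

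| Method | Source of locality | Approximation error | Noise |
|---|---|---|---|
| Random top-$k$ codes [14] | selects nearest atoms | $K^{-1/m}$, up to logarithms | not treated |
| Local coordinate coding [1] | added penalty | $K^{-2/m}$ | bound grows with $d$ |
| Sparse coding (this paper) | follows from training | $K^{-2/m}$ | $\sigma\le K^{-2/m}$, any $d$ |

*Table 1: Comparison of coding methods.*

Several tools are borrowed. Lemma 7.2 is a weighted Poisson version of Maurey's sampling argument, which Bellec [17] used to bound localized Gaussian widths. Theorem 2.3 adapts the sampling argument of Katz and Trevisan [18] for locally decodable codes. The leave-one-out analysis of clipped least squares follows [19], and Theorem 3.2 uses standard testing arguments [20].

## 6 Conclusion

On a noisy manifold, the locality of learned sparse codes is governed by one formula in the width, the penalty and the noise level. With suitable parameters, ordinary sparse coding gives first order approximation and minimax optimal regression.

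The analysis assumes a manifold without boundary and a regular sampling measure. We do not give an efficient algorithm for optimizing the dictionary under noise. We also do not claim that the term $\lambda R$ in Theorem 2.2, or the factor $c^k$ in Theorem 2.3, is sharp.

## 7 Proofs

### 7.1 Proof of Lemma 2.1

Since $\|\phi_j-u\|^2=2-2\langle\phi_j,u\rangle$, we have

$$\sum_ja_j=t+\langle v,u\rangle+q/2. \tag{2}$$

Substitute (2) and $x-Da=\lambda u+\xi-v$ into the objective. ∎

We fix notation for the remaining proofs. Let $\Delta=\Delta(u,t,\xi)=\min_{a\ge0}\Delta_a$. For the data, $t=\rho-\lambda\in[1/2,\kappa]$, and $L(D)-\mathbb E\Delta$ does not depend on $D$. Define

$$\Lambda(u)=2\Delta(u,1,0),\qquad Z_\nu(u,\xi)=\sup_{t\in[1/2,\kappa],\,a\ge0}\Big(\langle\xi,v\rangle-\tfrac14\|v\|^2-\tfrac\nu4q\Big)_+,$$

and put $Z=Z_\lambda$. At the sparse code,

$$\Lambda(u)/4\le\|v\|^2+\lambda q\le4(\Delta+Z). \tag{3}$$

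The first inequality uses $a/t$ as a candidate in $\Lambda$. The second follows from the definition of $Z$.

### 7.2 Proof of Theorem 2.1: Upper Bound

Write $s=\sigma/\lambda\le1$, $\theta=\lambda Ks^m$ and $G=s^2\log(1+\theta)$, so that $R^2=h^2+G$. By (M3) and a packing argument, $\mathcal M$ has an $r$-net of size at most $\kappa(2/r)^m$ for every $r\le1$.

For $z\in\mathcal M$ and $r\le1$, the *stencil* at $(z,r)$ consists of the $2m$ vectors $z\pm2\sqrt m\,re_i$, normalized to unit length. Here the $e_i$ form an orthonormal basis of the range of $P_z$. This is a nonnegative version of the construction in [1].

**Lemma 7.1.** *Let $u\in\mathcal M\cap B(z,r)$ and $\beta\in[1/2,1]$. Then $\beta z+P_z(u-z)$ is a nonnegative combination of the stencil with $q\lesssim r^2$. If $D$ contains the stencil, then $\mathbb E_\xi\Delta(u,t,\xi)\le C(r^4+\lambda r^2)$.*

*Proof.* The vector $P_z(u-z)/\beta$ has $\ell_1$ norm at most $2\sqrt m\,r$ in the basis $e_i$. Hence $z+P_z(u-z)/\beta$ is a convex combination of the unnormalized stencil. After normalization, the coefficients have bounded sum and the atoms are within $O(r)$ of $u$.

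For the second claim, take $\beta=1$ and multiply the code by $t$. Then $\|v\|\lesssim r^2$ by (M1), and $\mathbb E_\xi\langle\xi,v\rangle=0$ because $v$ does not depend on $\xi$. ∎

Fix an $r_0$-net with $r_0\asymp h$ and at most $K/(4m+2)$ points, called the *fine net*. Comparison with its stencils shows that every near optimal dictionary has

$$\mathbb E\Delta\le C\lambda h^2. \tag{4}$$

Next we bound how much any dictionary can gain from noise. If $\sigma=0$, then $Z_\nu=0$.

**Lemma 7.2.** *Let $\sigma,\nu>0$. For every $D$, there is a function $S(u)\ge0$ with $\|S\|_{L^p}\lesssim|D|(\sigma/\nu)^{m/p}$ for $p=1,2$, such that for all $u$ and all $\Gamma\in[0,1/4]$,*

$$(\mathbb E_\xi Z_\nu^2)^{1/2}\lesssim\sigma^2+\nu\Gamma+\nu^2\Gamma^2+\sigma^2S(u)\exp\Big(-\frac{\nu^2\Gamma}{8\sigma^2}\Big).$$

*Proof.* Put $r_j=\|\phi_j-u\|$ and $\phi_j^\perp=\phi_j-\langle\phi_j,u\rangle u$, so that $\|\phi_j^\perp\|\le r_j$. Write $v=\alpha u+y$ with $y=\sum_ja_j\phi_j^\perp$. By (2), we may add $\nu\Gamma(t+\alpha+q/2-\sum_ja_j)=0$ to the expression defining $Z_\nu$. That expression is then at most

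$$\nu\Gamma\kappa+\Big[\alpha(\langle\xi,u\rangle+\nu\Gamma)-\frac{\alpha^2}4\Big]+\Big[\langle\xi,y\rangle-\frac{\|y\|^2}4-\nu\sum_ja_j\Big(\frac{r_j^2}8+\Gamma\Big)\Big].$$

The first bracket is at most $(\langle\xi,u\rangle+\nu\Gamma)^2$, whose $L^2$ norm is $O(\sigma^2+\nu^2\Gamma^2)$.

For the second bracket, take independent Poisson variables $N_j$ with means $4a_j/\nu$, and put $y_N=\frac\nu4\sum_jN_j\phi_j^\perp$. Then $\mathbb E_Ny_N=y$ and $\mathbb E_N\|y_N\|^2\le\|y\|^2+\nu q/4$. Averaging over $N$ shows that, for every $a$, the second bracket is at most

$$Y=\sup_{N\in\mathbb Z_{\ge0}^{|D|}}\Big[\langle\xi,y_N\rangle-\frac{\|y_N\|^2}4-\frac{\nu^2}4\sum_jN_j\Big(\frac{r_j^2}{16}+\Gamma\Big)\Big]\ge0 .$$

For every fixed $y$, the noise assumption gives

$$\mathbb E_\xi\exp\frac{\langle\xi,y\rangle-\|y\|^2/4}{2\sigma^2}\le1.$$

Put $\omega=\nu^2/(8\sigma^2)$ and $\zeta(x)=-\log(1-e^{-x})=\sum_{i\ge1}e^{-ix}/i$. Replace the supremum by a sum, and sum the geometric series:

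$$\log\mathbb E_\xi e^{Y/(2\sigma^2)}\le\sum_j\zeta\big(\omega r_j^2/16+\omega\Gamma\big)\le e^{-\omega\Gamma}S(u),\qquad S(u):=\sum_j\zeta(\omega r_j^2/16).$$

By Markov's inequality, $(\mathbb E_\xi Y^2)^{1/2}\le2\sigma^2(e^{-\omega\Gamma}S(u)+\sqrt2)$. Finally, $\zeta$ is decreasing, so (M2) gives

$$\mathbb E_u\,\zeta(\omega r_j^2/16)^p\le\kappa\int_0^\infty\zeta(\omega r^2/16)^p\,mr^{m-1}\,dr\lesssim\omega^{-m/2}.$$

The triangle inequality now bounds $\|S\|_{L^p}$. ∎

If $G>1/32$, the upper bound in the theorem is trivial. Otherwise, take $\nu=\lambda$ and $\Gamma=8G$. Since $\sigma^2Ks^m=\lambda s^2\theta$,

$$\mathbb EZ\lesssim\sigma^2+\lambda G+\lambda s^2\frac\theta{1+\theta}\lesssim\sigma^2+\lambda G .$$

Moreover, $\sigma^2\le2\lambda R^2$. This is clear if $s\le h$. If $s>h$, then $\theta\ge\lambda$, so $G\ge\lambda s^2/2$. Combining these bounds with (3) and (4), we obtain

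$$\sigma^2+\mathbb EZ+\mathbb E\Lambda+\mathbb E\|v\|^2+\lambda Q(D)\lesssim\lambda R^2. \tag{5}$$

This proves the upper bound. ∎

### 7.3 Proof of Theorem 2.1: Lower Bound

We use constants $c_1,C_1,C_0,K_0$, chosen in that order, with $c_1$ small and the others large.

Suppose first that $G<C_0h^2$. By (5), with probability at least $3/4$ we have $\|v\|\le1/4$, and hence $\sum_ja_j\ge\|Da\|\ge1/4$. By (M2), with probability at least $3/4$ no atom is within $(4\kappa)^{-1/m}h$ of $u$. Thus $Q(D)\gtrsim h^2\asymp R^2$.

Now suppose that $G\ge C_0h^2$. We build a dictionary that gains from the noise, and then show that codes which are too local cannot match its gain. The implied constants below do not depend on $C_0$.

*Step 1: parameters.* Put $\Theta=c_1^m\theta/(2^{m+1}\kappa)$ and

$$b=\max(1,\lfloor\log_2\Theta\rfloor),\quad J=\Big\lfloor\frac{\Theta}{2^b\lambda}\Big\rfloor,\quad\epsilon=\frac{\lambda J}8,\quad\delta=\min(1,c_1s\sqrt b),\quad\Omega=\epsilon\delta\sigma\sqrt b .$$

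Since $G\le Ks^{m+2}$, we have $Ks^m\ge C_0^{m/(m+2)}$. So $\Theta/\lambda$ is as large as we wish. It follows that $J\ge1$ and $J2^b\ge\Theta/(2\lambda)$, so $J\sqrt b$ is also as large as we wish. Considering $\Theta<2$ and $\Theta\ge2$ separately gives

$$\epsilon\le\tfrac14,\qquad\epsilon\asymp\min(\theta,1),\qquad\epsilon b\asymp\log(1+\theta),\qquad\epsilon\delta^2\asymp\min(G,1). \tag{6}$$

Since $c_1s\le\delta\le c_1s\sqrt b$,

$$\lambda\epsilon\delta^2\le c_1\Omega,\qquad\Omega\gtrsim\lambda s^2\epsilon\sqrt b=\sigma^2J\sqrt b/8. \tag{7}$$

In particular, $\lambda h^2/\Omega$ is as small as we wish. Also, $Jb\le2\lambda^{-1}\log_2K\le d-1$.

*Step 2: a dictionary that fits noise.* Take a $\delta$-net of $\mathcal M$. At each of its points $z'$, choose $J$ mutually orthogonal subspaces of dimension $b$, all orthogonal to $z'$. In each subspace, take the $2^b$ unit vectors $w$ with coordinates $\pm b^{-1/2}$ in an orthonormal basis. Include the normalized vectors $z'+\delta w$ as atoms. Their number is at most $\kappa(2/\delta)^mJ2^b\le K/2$.

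For each point $z$ of the fine net, fix a point $z'$ of the $\delta$-net within distance $\delta$. Include the stencil at $(z,r_0)$ and the reflection $z''=2\langle z',z\rangle z-z'$. This adds at most $K/2$ atoms.

To encode a data point with $u\in B(z,r_0)$, let $w_i$ maximize $\langle\xi,w\rangle$ among the chosen vectors in the $i$th subspace at $z'$. Put $\beta=1-2\epsilon\langle z',z\rangle\in[1/2,1]$. Then

$$\frac\epsilon J\sum_{i=1}^J(z'+\delta w_i)+\epsilon z''+\big[\beta z+P_z(u-z)\big]=z+P_z(u-z)+\frac{\epsilon\delta}J\sum_{i=1}^Jw_i .$$

By Lemma 7.1, the left side is a nonnegative combination of atoms. Let $a$ be $t$ times its coefficient vector. The $w_i$ are orthonormal, and $\mathbb E\langle\xi,w_i\rangle=\sigma\sqrt{2b/\pi}$. Therefore

$$\|v\|^2\lesssim h^4+\epsilon^2\delta^2/J,\qquad q\lesssim h^2+\epsilon\delta^2,\qquad\mathbb E\langle\xi,v\rangle\ge\Omega/3,$$

with constants independent of $c_1$. Since $\epsilon/J\le\lambda$, (7) gives

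$$\mathbb E\Delta_a\le C\lambda h^2+Cc_1\Omega-\Omega/3\le-\Omega/8 .$$

To cover large $\Omega$, we rescale this code. For $\eta\ge0$,

$$\Delta_{(1+\eta)a}=(1+\eta)\Delta_a-\eta\Delta_0+\tfrac12\eta(1+\eta)\|Da\|^2 .$$

Here $\mathbb E\Delta_0\ge0$ and $\|Da\|\le3\kappa$. Taking $\eta$ to be a small multiple of $\Omega$ makes the expectation at most $-c(\Omega+\Omega^2)$. Hence every near optimal dictionary satisfies

$$-\mathbb E\Delta\gtrsim\Omega+\Omega^2. \tag{8}$$

*Step 3: this gain forces the code to spread.* For such a dictionary and any $\nu>0$, we have $-\Delta\le Z_\nu+\nu q/4$. Apply Lemma 7.2 with

$$\nu=C_1^2\sigma\sqrt b/\delta,\qquad\Gamma=C_1^{-3}\epsilon\delta^2 .$$

Then $\nu\Gamma=\Omega/C_1$, $\sigma/\nu\le s/C_1^2$ and $\nu^2\Gamma/\sigma^2=C_1\epsilon b$. By (6), the exponential in the lemma is at most $1/(1+\theta)$ when $C_1$ is large. Using (6) and (7), with constants independent of $C_1$,

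$$\mathbb EZ_\nu\lesssim\sigma^2+\frac{\Omega+\Omega^2}{C_1}+\frac{\lambda s^2\theta}{C_1^2(1+\theta)}\lesssim\Big(\frac1{J\sqrt b}+\frac1{C_1}\Big)(\Omega+\Omega^2).$$

For large $C_1$ and $C_0$, this is at most half of the gain in (8). Consequently,

$$Q(D)\gtrsim\Omega/\nu=\epsilon\delta^2/C_1^2\asymp\min(R^2,1).\qquad∎$$

### 7.4 Proof of Theorem 2.2

By (5), it suffices to apply the following lemma with $p=1$ and $r=R$.

**Lemma 7.3.** *Let $p\in\{1,2\}$ and $0<r\le1$. Suppose that $\|\Lambda\|_{L^p}+\|Z\|_{L^p}+\sigma^2\lesssim\lambda r^2$. Then for every smooth $g$, there are weights $|w_j|\le3$ such that*

$$\|\langle w,a(x)\rangle-tg(u)\|_{L^p}\lesssim r^2+\lambda r+\sigma .$$

*Proof.* Let $z_j$ be a point of $\mathcal M$ nearest to $\phi_j$, and set $w_j=g(z_j)+\langle\nabla g(z_j),\phi_j-z_j\rangle$. Since $\|z_j-u\|\le2\|\phi_j-u\|$, smoothness gives

$$|w_j-g(u)-\langle\nabla g(u),\phi_j-u\rangle|\le6\|\phi_j-u\|^2.$$

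Multiply by $a_j$, sum, and use (2):

$$|\langle w,a\rangle-tg(u)|\le7q+|\langle v,u\rangle|+\|P_uv\| .$$

We bound the three terms in turn.

*The spread.* Let $F(u,\xi)=Z+\sup_{t\in[1/2,\kappa]}|\Delta(u,t,\xi)|$. Let $v_0(u)$ be the value of $v$ at a minimizer for $\Lambda(u)$, so that $\|v_0\|^2\le\Lambda$. Scaling that minimizer by $t$ shows that

$$-Z\le\Delta\le\kappa^2\Lambda+\kappa|\langle\xi,v_0\rangle| .$$

Given $u$, the last inner product has $L^2$ norm at most $\sigma\sqrt\Lambda\le\sigma^2+\Lambda$. Thus $\|F\|_{L^p}\lesssim\lambda r^2$. By (3), $\|q\|_{L^p}\lesssim r^2$ and $\|v\|_{L^p}\lesssim r$.

*The radial error.* The sparse code is stationary under rescaling, so $\langle v-\xi,v+tu\rangle+\lambda q/2=0$. Equivalently,

$$t\langle v,u\rangle=t\langle\xi,u\rangle-\Delta-\|v\|^2/2.$$

Hence $\|\langle v,u\rangle\|_{L^p}\lesssim\sigma+\lambda r^2$.

*The tangential error.* The function $\ell_D$ is the Moreau envelope of a convex function. It is therefore convex, with gradient $x-Da(x)=\lambda u+\xi-v$. Apply the gradient inequality between $\rho u+\xi$ and $\rho u'+\xi$, where $\rho=t+\lambda$. By Lemma 2.1,

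$$-\rho\langle v,u'-u\rangle\le\Delta(u',t,\xi)-\Delta(u,t,\xi)-t\langle\xi,u'-u\rangle+\tfrac{\rho\lambda}2\|u'-u\|^2 .$$

Let $e$ be the direction of $-P_uv$, or any unit tangent vector if $P_uv=0$. For $u'\in H(u,e,r)$, (M1) yields

$$\frac{\rho r}\kappa\|P_uv\|\le\Delta(u',t,\xi)-\Delta(u,t,\xi)+t|\langle\xi,u'-u\rangle|+\rho r^2(\kappa\|v\|+\lambda). \tag{9}$$

Define $T_rF(u)=r^{-m}\int_{B(u,r)}F\,d\mu$, with $\xi$ held fixed. This operator has a symmetric nonnegative kernel whose row integrals are at most $\kappa$. Its norm on $L^p(\mu)$ is therefore at most $\kappa$. Averaging (9) over $H(u,e,r)$ and using (M3),

$$r\|P_uv\|\lesssim F+T_rF+r^{-m}\int_{B(u,r)}|\langle\xi,u'-u\rangle|\,d\mu(u')+r^2(\|v\|+\lambda).$$

Take $L^p$ norms, using the independence of $u$ and $\xi$. This gives $\|P_uv\|_{L^p}\lesssim\lambda r+\sigma+r^2$. ∎

### 7.5 Proof of Theorem 2.3

We first construct test functions. For $r\le1$, take a maximal $5r$-separated set $z_1,\dots,z_N$ in $\mathcal M$. Then $N\asymp r^{-m}$, and each ball $B(z_i,r)$ has measure at least $2c_2/N$, for some $c_2>0$ independent of $r$.

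Let $\psi_i(u)=\psi(\|u-z_i\|^2/r^2)$, where $\psi$ is a fixed $C^\infty$ function equal to one on $[0,1]$ and to zero on $[4,\infty)$. These bumps have disjoint supports. By (M1), for small $c$ all the functions

$$f_\varsigma=cr^2\sum_i\varsigma_i\psi_i,\qquad\varsigma\in\{\pm1\}^N, \tag{10}$$

are smooth in the sense of Definition 2.5.

Take $r=C_2K^{-1/m}$ with $C_2$ large, so that $N\asymp K$ and $N\le K$. Project each coordinate of $\Psi=(\psi_1,\dots,\psi_N)$ onto the span of the $\gamma_j$ in $L^2$. Write the result as $\sum_j\gamma_jW_j$, with $W_j\in\mathbb R^N$. Squaring the hypothesis and averaging over $\varsigma$ gives

$$\mathbb E\Big\|\Psi(u)-\sum_j\gamma_jW_j\Big\|^2\lesssim C_2^{-4}.$$

Call an outcome *good* if this norm is at most $1/2$. For large $C_2$, the other outcomes have probability at most $c_2/2$. Hence at least $N/2$ indices $i$ satisfy

$$\mathbb P\big(\text{good},\ u\in B(z_i,r)\big)\ge c_2/N. \tag{11}$$

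Put $\eta=N/(20K)$ and $N'=\lceil\eta^{-k}\rceil$. Call feature $j$ *frequent* if $\mathbb P(\gamma_j\ne0)>20k/N$. There are at most $N/20$ frequent features. Call $j$ *local* if it is not frequent and, for some $i$,

$$\mathbb P\big(\gamma_j\ne0,\ u\in B(z_i,r)\big)>c_2/(kN'N).$$

Local features satisfy the conclusion of the theorem. Suppose there are at most $N/20$ of them, and call the features that are neither frequent nor local *ordinary*.

Fix $i$ satisfying (11). We can greedily choose $N'$ good outcomes with $u\in B(z_i,r)$ whose supports share no ordinary feature. Indeed, fewer than $kN'$ ordinary features have been used before each choice, and they exclude probability less than $c_2/N$.

Keep all frequent and local features, and keep each ordinary feature independently with probability $\eta$. Let $V$ be the span of the kept vectors $W_j$. Then $\mathbb E\dim V\le3N/20$.

For each $i$ satisfying (11), one of its chosen supports is kept entirely with probability at least $1-(1-\eta^k)^{N'}\ge1/2$. In that case, the $i$th standard basis vector is within $1/2$ of $V$, so its projection onto $V$ has squared norm at least $3/4$. These squared norms, over all $i$, sum to $\dim V$. Thus $\mathbb E\dim V\ge3N/16$, a contradiction. ∎

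### 7.6 Proof of Theorem 3.1

Because of the clipping, we may assume that $h$ is smaller than any fixed constant. We may also take $\sigma=h^2$, since increasing $\sigma$ preserves Definition 2.3. We verify the hypothesis of Lemma 7.3 with $p=2$ and $r=h$.

*Size of the dictionary.* Lemma 7.2 with $\nu=\lambda$ and $\Gamma=0$ gives $\mathbb EZ\lesssim h^4+h\tau|D|$. Comparison with the stencils of an $h$-net gives $\mathbb E\Delta+\tau|D|\le Ch^3$. Since $\Delta\ge-Z$, it follows that $|D|\lesssim h^{-m}$.

*The noise term.* We now have $\mathbb ES\lesssim1$ and $\|S\|_{L^2}\lesssim h^{-m/2}$. For each $u$, take

$$\Gamma=\min\big(1/4,\ 8h^2\log(1+S(u))\big)$$

in Lemma 7.2. Using $\log(1+S)\le\sqrt S$,

$$\|Z\|_{L^2}\lesssim h^4+h^3(\mathbb ES)^{1/2}+h^4\|S\|_{L^2}\,e^{-1/(32h^2)}\lesssim h^3 .$$

*The noiseless term.* Adding the stencil at any $(z,h)$ lowers $L$ by at most $(2m+1)\tau$, and it does not increase $\ell_D$ anywhere. By Lemma 7.1 and (M2),

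$$\mathbb E\big[\Delta\,\mathbf 1\{u\in B(z,h)\}\big]\le Ch^{m+3}.$$

Hence (3) gives $T_h\Lambda\lesssim h^3+T_h\mathbb E_\xi Z$ everywhere on $\mathcal M$.

Next, apply (9) with $t=1$, $\xi=0$ and $r=h$. For a suitable $e$ and all $u'\in H(u,e,h)$,

$$\Lambda(u)\le\Lambda(u')+3h^2\big(\kappa\sqrt{\Lambda(u)}+h\big),$$

so $\Lambda(u)\le2\Lambda(u')+Ch^3$. Averaging over $u'$ gives $\Lambda\lesssim T_h\Lambda+h^3$. Therefore $\|\Lambda\|_{L^2}\lesssim h^3$.

The function $f/(\rho-\lambda)$ is a bounded multiple of a smooth function. Lemma 7.3 thus provides $w$ with $\|\langle w,a(x)\rangle-f(u)\|_{L^2}\lesssim h^2$.

*Least squares.* Consider $n+1$ samples. Let $\Pi$ be the projection onto the column space of their code matrix, and put $\tilde y=\Pi y$ and $f_i=f(u_i)$. Let $\hat y_i$ be the prediction at $x_i$ from the other $n$ samples. If $\Pi_{ii}<1$, the leave-one-out identity gives

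$$\tilde y_i=(1-\Pi_{ii})\hat y_i+\Pi_{ii}y_i.$$

When $\Pi_{ii}\le1/2$, the clipped prediction therefore has error at most $2|\tilde y_i-f_i|+4\Pi_{ii}$. When $\Pi_{ii}>1/2$, the same bound holds because the error is at most $2$.

We have $\sum_i\Pi_{ii}\le|D|$. The bias–variance decomposition, conditional on all $(u_i,\xi_i)$, gives

$$\mathbb E\sum_i(\tilde y_i-f_i)^2\le\mathbb E\sum_i\big(\langle w,a(x_i)\rangle-f_i\big)^2+|D| .$$

By exchangeability, the risk is at most

$$8\|\langle w,a(x)\rangle-f(u)\|_{L^2}^2+\frac{40|D|}{n+1}\lesssim h^4+\frac{h^{-m}}n\lesssim h^4 .\qquad∎$$

### 7.7 Proof of Theorem 3.2

(a) For the first term, reveal the latent points, and use labels $\pm1$ with means (10). Changing one sign changes the law of the sample by Kullback–Leibler divergence $O(nr^{m+4})$. This is at most $1/2$ for $r=cn^{-1/(m+4)}$. Under this condition, Assouad's lemma [20] states that every estimator of $\varsigma$ makes at least $N/4$ errors in expectation, for some $\varsigma$. When signs are decoded by the closer value on each $B(z_i,r)$, each error costs at least $cr^{m+4}$ in risk. The risk is thus at least $cr^4$.

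For the second term, fix $z\in\mathcal M$ and a unit tangent vector $e$ at $z$. Take $f(u)=\langle e,u\rangle/\kappa$ and $r=\sigma/(4\kappa^2)$. Let $\mathcal R(u)$ be the risk conditional on the latent test point. If $\|u-u'\|\le r$, the two Gaussian laws of $x$ have overlap bounded below. Hence

$$\mathcal R(u)+\mathcal R(u')\gtrsim(f(u)-f(u'))^2 .$$

Integrate over all such pairs. The left side gives at most $2\kappa r^m\,\mathbb E\mathcal R$. For $u\in B(z,1/(2\kappa))$, we have $\|P_ue\|\ge1/2$. By (M1) and (M3), $\langle e,u'-u\rangle\ge r/(4\kappa)$ for a set of $u'\in B(u,r)$ of measure at least $r^m/\kappa$. The right side therefore gives at least $cr^{m+2}$, and $\mathbb E\mathcal R\gtrsim\sigma^2$.

(b) Condition on the labels and on the $n+1$ clean points $z_i=\rho(u_i)u_i$ before embedding. Let $U,U'$ be independent random isometries. The $\chi^2$ divergence of the observed inputs from pure noise satisfies

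$$1+\chi^2=\mathbb E\exp\Big(\sigma^{-2}\sum_i\langle Uz_i,U'z_i\rangle\Big)\le\exp\Big(\frac{(n+1)^2\kappa^4}{2\sigma^4d}\Big)\to1 .$$

Here we used Hölder's inequality and the bound $\mathbb Ee^{\alpha X}\le e^{\alpha^2/(2d)}$ for a coordinate $X$ of a uniform unit vector.

We may clip the prediction, so the loss is bounded. Replacing the inputs by pure noise then changes the risk by $o(1)$. After this replacement, the prediction is independent of the latent test point, and its risk is at least $\operatorname{Var}f(u)$. ∎

### 7.8 Proof of Proposition 4.1

Without noise, $0\le\Delta\le\kappa^2\Lambda$ for every dictionary. By Markov's inequality, it suffices to show that $\mathbb E_{D_0}\Lambda(u)\lesssim\lambda h^2$ for every $u$.

Take a $1/(2\kappa)$-net of the unit tangent vectors at $u$, and let $r\le1$. By (M3), with probability at least $1-C\exp(-Kr^m/\kappa)$, the set $H(u,e,r)$ contains an atom for every $e$ in this net.

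On this event, every nonzero tangent vector has positive inner product with $P_u(\phi_j-u)$ for some atom $\phi_j\in B(u,r)$. Zero is therefore a convex combination of these projections. Using its coefficients as a code, (M1) gives $\Lambda(u)\le\kappa^2r^4+\lambda r^2$.

Since $\Lambda\le1$ always, integrating the tail bound gives $\mathbb E_{D_0}\Lambda(u)\lesssim h^4+\lambda h^2\lesssim\lambda h^2$. ∎
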